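# A clipped ADMM with linear convergence in function space for identifying a diffusion coefficient on a rectangle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng and Tian applied an inexact ADMM to the $L^2$-TV regularized energy functional for a diffusion coefficient. Their linear rate depends on the equivalence of norms in a finite element space. We ask whether a linear rate exists without a mesh, and study this on a rectangle with bounded source and bounded gradient data. We first prove that the optimal state is Lipschitz continuous for every contrast of the coefficient bounds, with an estimate independent of the TV parameter. The Lagrange multiplier is therefore bounded. Nevertheless, the exact ADMM can converge arbitrarily slowly in $L^2$ if its initial multiplier is unbounded. We then show that one pointwise clipping step, at a sufficiently large level, gives global linear convergence in $L^2$ with a factor independent of the TV parameter. The level can be found adaptively, and for each fixed iteration number the error bound holds for finite element iterates in the limit of mesh refinement.

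**Keywords:** alternating direction method of multipliers, linear convergence rate, coefficient identification, total variation, gradient estimates

**AMS subject classifications:** 65K10, 65N21, 49N60, 35R30

## 1 Introduction

A discontinuous diffusion coefficient can be recovered from an observed gradient $\nabla y_\delta$ by solving

$$\min_{u\in K}\ J(u)+\tau|Du|(\Omega),\qquad J(u):=\mathcal C(u)+\int_\Omega gu\,dx+\frac\alpha2\|u\|^2. \tag{1.1}$$

Here $K=\{u\in BV(\Omega):a_0\le u\le a_1\}$, $|Du|(\Omega)$ is the total variation (TV), and $g=\frac12|\nabla y_\delta|^2$. The state $y(u)\in H_0^1(\Omega)$ solves $-\nabla\cdot(u\nabla y)=f$, and $\mathcal C(u)=\frac12\int_\Omega fy(u)\,dx$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. If $y_\delta\in H_0^1(\Omega)$, the first two terms of $J$ differ by a constant from $\frac12\int_\Omega u|\nabla y(u)-\nabla y_\delta|^2dx$. This convex misfit is studied in [16, 24, 26], and (1.1) is problem (4.1) of Feng and Tian [13].

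Let $R(z)=\tau|Dz|(\Omega)$ for $z\in K$ and $R(z)=+\infty$ otherwise, and put

$$L_\beta(u,z,\lambda)=J(u)+R(z)-(\lambda,u-z)+\frac\beta2\|u-z\|^2,\qquad\beta>0.$$

The alternating direction method of multipliers (ADMM) for (1.1) is

$$\begin{cases}u^{k+1}=\arg\min_u L_\beta(u,z^k,\lambda^k),\\ z^{k+1}=\arg\min_z L_\beta(u^{k+1},z,\lambda^k),\\ \lambda^{k+1}=\lambda^k-\beta(u^{k+1}-z^{k+1}).\end{cases} \tag{1.2}$$

Such an iteration converges linearly when $J$ is strongly convex and has a Lipschitz gradient [11, 14, 20]. Inexact versions for optimal control are analyzed in [15, 22]. In [13], a new inexactness criterion is shown to preserve the linear rate and is applied to a finite element discretization of (1.1).

The derivative of $J$ is $g+\alpha u-\frac12|\nabla y(u)|^2$, so these results lead to the regularity of the state. For a general $u\in K$, Meyers' theorem [21] gives $\nabla y\in L^p$ only for some $p>2$; see [1] for recent work on coefficient optimization with finite $p$. Bounded variation does not cure this. At the vertex of a checkerboard, solutions can behave like $|x|^\gamma$ with $\gamma=\frac4\pi\arctan\sqrt{a_0/a_1}$ [17]. For these solutions $|\nabla y|^2\notin L^2$ once $a_1/a_0\ge3+2\sqrt2$, while the experiments in [13] allow $a_1/a_0=50$.

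Optimal coefficients may behave better. Gradient bounds are known for relaxed two-phase design without a perimeter term [6]. For two-phase design with a perimeter term, partial regularity is proved in [3, 10, 19]. That problem is nonconvex and its coefficient takes two values, whereas a solution of (1.1) may have a continuum of interfaces. We know of no earlier gradient bound for the state of (1.1).

### 1.1 Motivations and goals

The Lipschitz constant in [13, Theorem 4.2] is obtained by bounding an $L^\infty$ norm by an $L^2$ norm in the finite element space, so it blows up under refinement. Is the linear rate a property of (1.1), or only of its discretizations? The checkerboard shows that even the existence of an $L^2$ multiplier for (1.2) needs a proof. We work under the following assumption.

**Assumption 1.** *The domain $\Omega\subset\mathbb R^2$ is a rectangle, $f,g\in L^\infty(\Omega)$, $0<a_0<a_1$, and $\alpha,\tau>0$.*

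The direct method and strong convexity give a unique solution $u^*$ of (1.1). We write $y^*=y(u^*)$.

Our first goal is the estimate

$$\|\nabla y^*\|_\infty^2\le C\big(\|f\|_\infty^2+\|g\|_\infty+\alpha\big),\qquad C=C(\Omega,a_0,a_1), \tag{1.3}$$

proved in Theorem 2.7. It requires no bound on $a_1/a_0$, no smoothness of the data and no source condition, and it is uniform in $\tau$.

The second goal is the rate. Proposition 3.2 shows that (1.2) has no linear rate valid for all initial multipliers in $L^2$. Theorem 3.4 shows that a linear rate holds once the input of the TV step is clipped to a sufficiently large interval. With a suitable $\beta$ and the clipping level supplied by (1.3), accuracy $\varepsilon$ takes $O\big((1+\alpha^{-1/2})\log(1/\varepsilon)\big)$ iterations, uniformly in $\tau$.

Several tools are borrowed. Lemma 2.3 follows the linearization at infinity of Chipot and Evans [9]. The pair of opposite inner variations in Lemma 2.4 was used for denoising by Valkonen [25] and by Chambolle and Łasica [7]. Lemma 2.6 is a pointwise form of the laminate estimates of Li and Vogelius [18] and Dong [12]. Clipping is related to the safeguarding of multipliers in augmented Lagrangian methods [4].

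### 1.2 Organization

Section 2 proves (1.3). Section 3 treats the original and the clipped ADMM in $L^2(\Omega)$. Section 4 discusses the choice of the clipping level and the finite element limit. Section 5 lists the questions that remain open.

## 2 A uniform gradient bound for the optimal state

In this section, constants depend only on $\Omega$, $a_0$ and $a_1$. We write $B_r$ for an open disc with arbitrary center, and $[V]_r=\big(|B_r|^{-1}\int_{B_r}|V|^2\big)^{1/2}$. Discs within one argument are concentric unless stated otherwise.

**Definition 2.1.** Let $u\in BV_{loc}(\mathbb R^2)$ with $a_0\le u\le a_1$, let $y\in H^1_{loc}(\mathbb R^2)$, and put $w=\frac12|\nabla y|^2$. We call $(u,y)$ an *optimal pair with data* $(\tau,f,G)$ if $-\nabla\cdot(u\nabla y)=f$ in $\mathbb R^2$ and, for almost every $t\in(a_0,a_1)$, the set $E_t=\{u>t\}$ satisfies

$$\tau\operatorname{Per}(E_t;B)-\tau\operatorname{Per}(F;B)\le\int_B(w-G)(1_{E_t}-1_F) \tag{2.1}$$

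for all discs $B$ and all sets $F$ with $F\triangle E_t\Subset B$.

Taking $F=\{v>t\}$ and using the coarea formula gives

$$\tau|Du|(B)-\tau|Dv|(B)\le\int_B(w-G)(u-v) \tag{2.2}$$

whenever $v\in BV_{loc}$, $a_0\le v\le a_1$, and $v-u$ has compact support in $B$.

**Lemma 2.2.** *Put $G=g+\alpha u^*$ and $w^*=\frac12|\nabla y^*|^2$. Then $u^*$ minimizes*

$$\tau|Dv|(\Omega)+\int_\Omega(G-w^*)v,\qquad v\in K. \tag{2.3}$$

*Extend $u^*,G$ evenly and $y^*,f$ oddly by repeated reflection in the sides of $\Omega$. Then $(u^*,y^*)$ is an optimal pair with data $(\tau,f,G)$.*

*Proof.* For $u,v\in K$, the state equations give

$$\mathcal C(v)-\mathcal C(u)+\frac12\int_\Omega(v-u)|\nabla y(u)|^2=\frac12\int_\Omega v|\nabla y(v)-\nabla y(u)|^2\le\frac1{2a_0}\int_\Omega(v-u)^2|\nabla y(u)|^2. \tag{2.4}$$

Hence the derivative of $J$ at $u^*$ in the direction $v-u^*$ is $\int_\Omega(G-w^*)(v-u^*)$. Convexity of the TV then proves the first claim.

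We next use the thresholding argument of [8]. Let $\mathcal P(F)=\tau\operatorname{Per}(F;\Omega)+\int_F(G-w^*)$. Up to a constant, (2.3) equals $\int_{a_0}^{a_1}\mathcal P(\{v>t\})\,dt$. Comparison with $v=a_0+(a_1-a_0)1_F$, for arbitrary $F$, shows that almost every $\{u^*>t\}$ minimizes $\mathcal P$.

The reflected level sets have no perimeter on the lines of reflection. Summing the minimality inequalities over the copies of $\Omega$ therefore gives (2.1). The state equation is preserved by the reflections. □

### 2.1 Estimates at all scales

**Lemma 2.3.** *Let $(u,y)$ be an optimal pair with $\tau\le1$, $|f|\le1$, $|G|\le1$, and $[\nabla y]_1\le C$ for every center. Then, for $0<r\le1$,*

$$|Du|(B_r)\le C(r+r^2/\tau),\qquad[\nabla y]_r^2\le C(1+\tau/r).$$

*Proof.* In (2.2), take $v=a_1$ in $B_r$ and $v=u$ elsewhere. The jump of $v$ on $\partial B_r$ is at most $a_1$, so

$$\tau|Du|(B_r)+\int_{B_r}(a_1-u)(w-1)\le2\pi a_1\tau r. \tag{2.5}$$

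This proves the first estimate.

Let $H=(a_1-u)\nabla y$, and let $\vartheta(r)^2$ be the fraction of $B_r$ on which $|\nabla y|<2$. We have $|H|^2\le2a_1(a_1-u)w$ and $w\le2(w-1)+2\cdot1_{\{w<2\}}$. Thus (2.5) yields

$$[H]_r\le C\big(\sqrt{\tau/r}+\vartheta(r)\big).$$

Denote the mean of $\nabla y$ over $B_r$ by $m(r)$, and put $\Phi(r)=[\nabla y-m(r)]_r$. Let $\zeta\in y+H_0^1(B_r)$ be harmonic. Since $a_1\Delta y=\nabla\cdot H-f$, we have $[\nabla(y-\zeta)]_r\le C([H]_r+r)$. Also $[\nabla\zeta-m(r)]_r\le\Phi(r)$, so the oscillation of $\nabla\zeta$ on $B_{\kappa r}$ is at most $C\kappa\Phi(r)$ for $\kappa\le\frac12$.

Fix a small $\kappa$, put $r_j=\kappa^j$ and $b_j=\sqrt{\tau/r_j}+r_j$, and use the subscript $j$ for values at $r_j$. We obtain

$$\Phi_{j+1}\le\tfrac14\Phi_j+C_1(b_j+\vartheta_j),\qquad|m_{j+1}-m_j|\le\Phi_j/\kappa. \tag{2.6}$$

Set $S_n=1+\sqrt{\tau/r_n}$, so that $\sum_{j\le n}b_j\le CS_n$. Since $\vartheta_j\le1$, (2.6) gives $\Phi_n\le CS_n$.

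It remains to bound the means. Let $M_0=\max\{4,8C_1,|m_0|\}$. If $|m_j|>M_0$, Chebyshev's inequality gives $\vartheta_j\le2\Phi_j/|m_j|$, and hence

$$\Phi_{j+1}\le\tfrac12\Phi_j+C_1b_j.$$

Suppose $|m_n|>M_0$, and let $l<n$ be the last index with $|m_l|\le M_0$. Summing the preceding inequality over $l<j<n$, we find

$$|m_n|\le M_0+\kappa^{-1}\sum_{j=l}^{n-1}\Phi_j\le M_0+\kappa^{-1}\Big(\Phi_l+2\Phi_{l+1}+2C_1\sum_{j<n}b_j\Big)\le CS_n.$$

Thus $[\nabla y]_{r_n}\le CS_n$, and the estimate for intermediate radii follows. □

Now replace $u(x),y(x)$ by $u(\tau x),y(\tau x)/\tau$. This preserves $\|\nabla y\|_\infty$ and produces an optimal pair such that, for all discs with $r\le1$,

$$\tau=1,\qquad|f|\le1,\qquad|G|\le1,\qquad|Du|(B_r)+\int_{B_r}|\nabla y|^2\le Cr. \tag{2.7}$$

### 2.2 Improved decay and the direction of the level lines

In (2.7), energy and perimeter have the same order. The next lemma shows that the energy is in fact of lower order.

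**Lemma 2.4.** *An optimal pair satisfying (2.7) obeys $\int_{B_\rho}|\nabla y|^2\le C\rho^{3/2}$ for $0<\rho\le1$.*

*Proof.* Let $r\le1$ and $h\in\mathbb R^2$ with $|h|\le r/8$. Choose $\eta\in C_c^\infty(B_r)$ with $0\le\eta\le1$, $\eta=1$ on $B_{r/2}$, and $|\nabla\eta|\le4/r$. Put $A=h\otimes\nabla\eta$, so that $|A|\le\epsilon:=4|h|/r\le\frac12$.

The maps $\phi_\pm(x)=x\pm\eta(x)h$ are diffeomorphisms of $B_r$, with derivatives $I\pm A$ and Jacobians $1\pm\operatorname{tr}A$. Define

$$u_\pm=u\circ\phi_\pm^{-1},\qquad y_\pm=y\circ\phi_\pm,\qquad V_\pm=(\nabla y)\circ\phi_\pm.$$

All integrals below are over $B_r$. Integration along the segments $x\pm s\eta(x)h$, $0\le s\le1$, and (2.7) give

$$\int|u_\pm-u|\le C|h|r,\qquad\int|y_\pm-y|\le C|h|r^{3/2}. \tag{2.8}$$

For $u$, this follows first for smooth functions and then by strict approximation in $BV$. A change of variables also gives $\int|V_\pm|^2\le Cr$.

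Write $Du=\nu|Du|$. The change of variables formula for the TV reads

$$|Du_\pm|(B_r)=\int|\nu\pm(\operatorname{cof}A)\nu|\,d|Du|.$$

Since $|\nu+a|+|\nu-a|\le2+|a|^2$, we have $|Du_+|(B_r)+|Du_-|(B_r)\le(2+\epsilon^2)|Du|(B_r)$. Adding (2.2) for $v=u_+$ and $v=u_-$, and using (2.8), we get

$$\int w(u_++u_--2u)\le C(\epsilon^2r+|h|r). \tag{2.9}$$

Testing the state equation with $y_\pm-y$ gives

$$\frac12\int u|\nabla(y_\pm-y)|^2=\frac12\int u|\nabla y_\pm|^2-\int uw-\int f(y_\pm-y).$$

Moreover, $\nabla y_\pm=(I\pm A^\top)V_\pm$ and $\int wu_\pm=\frac12\int u|V_\pm|^2(1\pm\operatorname{tr}A)$. With $Q(V)=2V\cdot A^\top V-(\operatorname{tr}A)|V|^2$, it follows that

$$\begin{aligned}\frac12\sum_\pm\int u|\nabla(y_\pm-y)|^2={}&\int w(u_++u_--2u)-\int f(y_++y_--2y)\\&+\frac12\int u\big(Q(V_+)-Q(V_-)+|A^\top V_+|^2+|A^\top V_-|^2\big).\end{aligned} \tag{2.10}$$

Let $X=\sum_\pm\int|V_\pm-\nabla y|^2$. We have

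$$|Q(V_+)-Q(V_-)|\le C\epsilon|V_+-V_-|(|V_+|+|V_-|),\qquad|\nabla y_\pm-V_\pm|\le\epsilon|V_\pm|.$$

Hence (2.8)–(2.10) imply $X\le C(\epsilon^2r+|h|r+\epsilon\sqrt{rX})$. Absorbing the last term yields

$$\int_{B_{r/2}}|\nabla y(x+h)-\nabla y(x)|^2dx\le C\Big(\frac{|h|^2}r+|h|r\Big).$$

For $\rho\le1/256$, take $r=\sqrt\rho$ and average over $|h|\le2\rho$. In the notation of Lemma 2.3, this gives $\Phi(\rho)\le C\rho^{-1/4}$. For $1/256\le\rho\le1$, the same bound holds for both $\Phi(\rho)$ and $|m(\rho)|$ by (2.7). Summing $|m(\rho)-m(2\rho)|\le2\Phi(2\rho)$ over dyadic radii gives $|m(\rho)|\le C\rho^{-1/4}$ for all $\rho\le1$. □

By (2.1) and Lemma 2.4, almost every level set $E=E_t$ satisfies

$$\operatorname{Per}(E;B_r)\le\operatorname{Per}(F;B_r)+C_2r^{3/2}\qquad(r\le1,\ F\triangle E\Subset B_r). \tag{2.11}$$

Tamanini's theorem [23] states that a planar set with this property has a representative whose boundary is an embedded $C^1$ one-manifold, closed in $\mathbb R^2$ and equal to the reduced boundary. We use only this qualitative statement, and prove the required uniformity over all levels directly.

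**Lemma 2.5.** *For an optimal pair satisfying (2.7) and any $x_0\in\mathbb R^2$, there is a unit vector $e$ such that*

$$|e\cdot Du|(B_r(x_0))\le Cr^{1+1/16},\qquad0<r\le1.$$

*Proof.* Consider only levels for which (2.11) holds. Orient each boundary by its unit tangent $T$, with the set on the left. Then $D1_E=T^\perp\mathcal H^1|_{\partial E}$, where $\perp$ denotes rotation by $\pi/2$.

Let $E^2\subset E^1$ be two level sets, possibly equal. For $i=1,2$, let $\Gamma_i\subset\partial E^i$ be an arc of length $\ell_i$ from $p_i$ to $q_i$. If both arcs lie in a disc $B_r$ with $r\le1$, we claim that

$$\ell_1+\ell_2\le|q_1-p_2|+|q_2-p_1|+2C_2r^{3/2}. \tag{2.12}$$

Let $\chi$ be the winding number of the closed curve formed by $\Gamma_1$, $[q_1,p_2]$, $\Gamma_2$ and $[q_2,p_1]$. It is an integer-valued $BV$ function with compact support in $B_r$. Its derivative is the left normal times arclength along this curve, counted with multiplicity. Hence $\psi=1_{E^1}+1_{E^2}-\chi$ satisfies

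$$|D\psi|(B_r)\le\sum_i\big(\operatorname{Per}(E^i;B_r)-\ell_i\big)+|q_1-p_2|+|q_2-p_1|.$$

The sets $F^i=\{\psi\ge i\}$ agree with $E^i$ outside the support of $\chi$. By the coarea formula, their perimeters in $B_r$ add up to at most $|D\psi|(B_r)$. Applying (2.11) to both proves (2.12).

Taking $\Gamma_1=\Gamma_2$ shows that an arc of length $\ell\le1$ from $p$ to $q$ satisfies $\ell-|q-p|\le C_2\ell^{3/2}$. In particular, every closed component has length at least $2\ell_0:=\min\{1,C_2^{-2}\}$. If $T_0$ is a unit vector with $q-p=|q-p|T_0$, then along such an arc

$$\int|T-T_0|^2ds=2(\ell-|q-p|)\le2C_2\ell^{3/2}.$$

Campanato's criterion gives $|T(s)-T(s')|\le C|s-s'|^{1/4}$ for arclength parameters with $|s-s'|\le\ell_0$.

Now take $x_i\in\partial E^i$ with tangents $T_i$. Suppose that $|x_1-x_2|\le\ell^2$ and $\ell\le\ell_0/2$. The arcs of length $2\ell$ centered at $x_i$ have endpoints $x_i\pm\ell T_i+O(\ell^{5/4})$. Thus (2.12), with $r=3\ell$, gives

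$$4\ell\le2\ell|T_1+T_2|+C\ell^{5/4}.$$

Since $|T_1-T_2|^2\le4(2-|T_1+T_2|)$, we conclude that

$$|T_1-T_2|\le C|x_1-x_2|^{1/16}.$$

For larger distances this is trivial. So $T$ is single-valued and Hölder continuous on the union of these boundaries, and it extends to the closure $\Sigma$ of that union.

If $\Sigma$ is empty, $u$ is constant. Otherwise let $e=T(\bar x)$, where $\bar x\in\Sigma$ is nearest to $x_0$. Then $|e\cdot T^\perp|\le Cr^{1/16}$ on $\Sigma\cap B_r(x_0)$. The coarea formula gives $|e\cdot Du|(B_r)\le Cr^{1/16}|Du|(B_r)$, and (2.7) finishes the proof. □

### 2.3 The gradient bound

We use Meyers' estimate [21] in its local form. There is $p>2$ such that, if $a_0\le a\le a_1$ and $-\nabla\cdot(a\nabla v)=f$ in $B_{2r}$, then

$$\Big(|B_r|^{-1}\int_{B_r}|\nabla v|^p\Big)^{1/p}\le C\big([\nabla v]_{2r}+r\|f\|_\infty\big). \tag{2.13}$$

**Lemma 2.6.** *An optimal pair satisfying (2.7) obeys $\|\nabla y\|_\infty\le C$.*

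*Proof.* Fix a point as the origin, and rotate so that $e=(1,0)$ in Lemma 2.5. Put

$$W=(\partial_1y,\,u\partial_2y),\qquad\Psi(r)=\min_{c\in\mathbb R^2}[W-c]_r.$$

For $r\le\frac12$, let $\bar u(x_2)$ be the mean of $u(\cdot,x_2)$ over $(-r,r)$. By Lemma 2.5,

$$\int_{B_r}|u-\bar u|\le2r|e\cdot Du|(B_{2r})\le Cr^{2+1/16}.$$

Set $\theta=\frac1{16}(\frac12-\frac1p)$. Hölder's inequality and (2.13) give $[(u-\bar u)\nabla y]_r\le Cr^\theta(1+[W]_{2r})$.

Let $\zeta\in y+H_0^1(B_r)$ solve $\nabla\cdot(\bar u\nabla\zeta)=0$, and put $Z=(\partial_1\zeta,\bar u\partial_2\zeta)$. The energy estimate for $y-\zeta$ yields

$$[W-Z]_r\le Cr^\theta(1+[W]_{2r}). \tag{2.14}$$

Since $\bar u$ does not depend on $x_1$, difference quotients show that $Z_1\in H^1_{loc}(B_r)$ solves the same equation as $\zeta$. Furthermore,

$$\partial_1Z_2=\bar u\,\partial_2Z_1,\qquad\partial_2Z_2=-\bar u\,\partial_1Z_1,$$

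so $|\nabla Z|\le C|\nabla Z_1|$. Apply Caccioppoli's inequality and (2.13) to $Z_1$, and then Morrey's embedding to $Z$. For every constant vector $c$ and every $\kappa\le\frac14$, we obtain

$$\operatorname{osc}_{B_{\kappa r}}Z\le C\kappa^{1-2/p}[Z-c]_r.$$

Combine this with (2.14) and $\Psi(r)\le2\Psi(2r)$, and fix a small $\kappa$. With $r_j=(\kappa/2)^j$ and $N_j=1+[W]_{r_j}$, the result is

$$\Psi(r_{j+1})\le\tfrac12\Psi(r_j)+Cr_j^\theta N_j.$$

The means of $W$ on consecutive discs differ by at most $C\Psi(r_j)$, and $N_0\le C$. Therefore

$$N_n\le C+C\sum_{j\le n}\Psi(r_j)\le C+C\sum_{j<n}r_j^\theta N_j.$$

As $\sum_jr_j^\theta<\infty$, the discrete Gronwall inequality bounds $N_n$ uniformly. Lebesgue's differentiation theorem completes the proof. □

**Theorem 2.7.** *Under Assumption 1, there is $C=C(\Omega,a_0,a_1)$ such that*

$$\|\nabla y^*\|_\infty^2\le C\big(\|f\|_\infty^2+\|g\|_\infty+\alpha\big).$$

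*Proof.* Let $S=\|f\|_\infty^2+\|g\|_\infty+\alpha a_1$, and let $\bar u$ be the mean of $u^*$ over $\Omega$. Odd reflection and interior estimates for the Poisson equation give $\|\nabla y(\bar u)\|_\infty\le C\|f\|_\infty$. Minimality of $u^*$, (2.4) and Poincaré's inequality imply

$$\tau|Du^*|(\Omega)\le J(\bar u)-J(u^*)\le CS\|u^*-\bar u\|_{L^1}\le C_3S|Du^*|(\Omega).$$

If $\tau>C_3S$, then $u^*=\bar u$ and we are done.

Otherwise, set $N^2=(1+C_3)S$. After reflection, $(u^*,y^*/N)$ is an optimal pair with data $(\tau/N^2,f/N,G/N^2)$. By the energy estimate in $\Omega$, it satisfies the hypotheses of Lemma 2.3. Rescaling gives (2.7), and Lemma 2.6 yields $\|\nabla y^*\|_\infty\le CN$. □

## 3 A clipped ADMM with global linear convergence rate

The $u$-subproblem of (1.2) is not restricted to $K$, so $J$ must be defined on $L^2(\Omega)$. For $u\ge0$, set

$$\mathcal C(u)=\sup_{\phi\in W_0^{1,4}(\Omega)}\int_\Omega\Big(f\phi-\frac12u|\nabla\phi|^2\Big)dx, \tag{3.1}$$

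and set $\mathcal C(u)=+\infty$ otherwise. This agrees with the earlier definition on $K$. Both $J$ and $R$ are now proper, convex and lower semicontinuous on $L^2(\Omega)$.

### 3.1 The multiplier and the original ADMM

**Lemma 3.1.** *We have $\lambda\in\partial J(u)$ if and only if $u\ge0$ and there are $y\in W_0^{1,4}(\Omega)$ and $\omega\in L^2(\Omega)$ such that*

$$-\nabla\cdot(u\nabla y)=f,\qquad\omega\ge0,\qquad u\omega=0,\qquad\lambda=g+\alpha u-\tfrac12|\nabla y|^2-\omega. \tag{3.2}$$

*Proof.* If (3.2) holds, then $y$ attains the supremum in (3.1). For $v\ge0$, we have $(v-u,\omega)\ge0$, and so

$$\mathcal C(v)\ge\mathcal C(u)-\big(v-u,\tfrac12|\nabla y|^2+\omega\big).$$

Hence $\lambda\in\partial J(u)$.

Conversely, let $\lambda\in\partial J(u)$ and $t=\lambda+\beta u-g$. The functional

$$\frac1{2(\alpha+\beta)}\big\|(t+\tfrac12|\nabla\phi|^2)_+\big\|^2-\int_\Omega f\phi$$

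is convex, differentiable and coercive on $W_0^{1,4}(\Omega)$. Let $y$ be a minimizer. Let $(\alpha+\beta)\tilde u$ and $\omega$ be the positive and negative parts of $t+\frac12|\nabla y|^2$. By the Euler equation, (3.2) holds for $\tilde u$ and $\tilde\lambda=\lambda+\beta(u-\tilde u)$. Thus $\tilde\lambda\in\partial J(\tilde u)$, and monotonicity forces $\tilde u=u$. □

Define

$$\lambda^*=g+\alpha u^*-\tfrac12|\nabla y^*|^2,\qquad\Lambda^*=\|g\|_\infty+\alpha a_1+\tfrac12\|\nabla y^*\|_\infty^2.$$

Theorem 2.7 gives

$$\|\lambda^*\|_\infty\le\Lambda^*\le C(\Omega,a_0,a_1)\big(\|f\|_\infty^2+\|g\|_\infty+\alpha\big). \tag{3.3}$$

Since $u^*\ge a_0$, Lemma 3.1 gives $\partial J(u^*)=\{\lambda^*\}$. By Lemma 2.2, $-\lambda^*\in\partial R(u^*)$. So $\lambda^*$ is the unique Lagrange multiplier of the constraint $u=z$.

**Proposition 3.2.** *Let Assumption 1 hold, let $\beta>0$, and let $\varepsilon_k$ decrease strictly to zero. There is $\lambda^0\in L^2(\Omega)$ with $\|\lambda^0-\lambda^*\|=2\varepsilon_0$ such that, for every $z^0$, the iterates (1.2) satisfy $\|\lambda^k-\lambda^*\|\ge\varepsilon_k$ for all $k$.*

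*Proof.* Since $u^{k+1}\ge0$ and $z^{k+1}\le a_1$, we have $\lambda^k\le\lambda^0+k\beta a_1$. Choose numbers $N_j\ge2j\beta a_1$ and disjoint sets $A_j\subset\Omega$ with

$$N_j^2|A_j|=4(\varepsilon_j^2-\varepsilon_{j+1}^2),\qquad j\ge0.$$

This is possible if the $N_j$ are large enough. Put $\lambda^0=\lambda^*-\sum_jN_j1_{A_j}$. On $A_j$ with $j\ge k$, we have $\lambda^k-\lambda^*\le-N_j/2$. Squaring and summing proves the claim. □

### 3.2 The clipped ADMM and its linear convergence

For $\Lambda>0$, let $\Pi_\Lambda$ be the pointwise projection onto

$$I_\Lambda=[a_0-\Lambda/\beta,\ a_1+\Lambda/\beta].$$

Starting from a function $s^0$ with values in $I_\Lambda$, compute

$$\begin{cases}z^k\approx\arg\min_z\big\{R(z)+\frac\beta2\|z-s^k\|^2\big\},\\ \lambda^k=\beta(z^k-s^k),\\ u^{k+1}\approx\arg\min_uL_\beta(u,z^k,\lambda^k),\\ s^{k+1}=\Pi_\Lambda(u^{k+1}-\lambda^k/\beta).\end{cases} \tag{3.4}$$

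With exact solves and without $\Pi_\Lambda$, this is (1.2). The initial values $z^0=1$, $\lambda^0=0$ of [13] correspond to $s^0=1$.

Let $P_J=(I+\beta^{-1}\partial J)^{-1}$ and $P_R=(I+\beta^{-1}\partial R)^{-1}$. Their reflections $N_J=2P_J-I$ and $N_R=2P_R-I$ are nonexpansive. The exact unclipped step is the Douglas–Rachford map $\mathcal T=\frac12(I+N_JN_R)$ of [20]. Put

$$s^*=u^*-\lambda^*/\beta,\qquad x^*=u^*+\lambda^*/\beta.$$

Then $N_Rs^*=x^*$ and $N_Jx^*=s^*$. Finally, define

$$q(\Lambda)=1-\frac{\alpha\beta}{(\alpha+\beta)^2+\alpha\Theta}\in(0,1),\qquad\Theta=\frac{8\Lambda+4\beta a_1}{a_0}. \tag{3.5}$$

**Lemma 3.3.** *If $\Lambda\ge\Lambda^*$ and $s$ takes values in $I_\Lambda$, then $\|\mathcal Ts-s^*\|\le q(\Lambda)\|s-s^*\|$.*

*Proof.* Let $x=N_Rs$, $u=P_Jx$ and $\lambda=\beta(x-u)$, and take $y,\omega$ from Lemma 3.1. Since $P_Rs\in K$ and $|\lambda^*|\le\Lambda$,

$$\beta|x-x^*|\le X:=2\beta a_1+2\Lambda.$$

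Write

$$d=u-u^*,\qquad\mu=\tfrac12|\nabla y|^2-\tfrac12|\nabla y^*|^2+\omega,\qquad\xi=\tfrac12|\nabla(y-y^*)|^2+\omega.$$

Then $\lambda-\lambda^*=\alpha d-\mu$ and $\beta(x-x^*)=(\alpha+\beta)d-\mu$.

Testing the two state equations with $y-y^*\in W_0^{1,4}(\Omega)$ gives

$$-\int_\Omega d\,\big(|\nabla y|^2-|\nabla y^*|^2\big)=\int_\Omega(u+u^*)|\nabla(y-y^*)|^2.$$

Together with $u\omega=0$ and $u\ge0$, this implies

$$(d,\lambda-\lambda^*)\ge\int_\Omega(\alpha d^2+a_0\xi). \tag{3.6}$$

Let $M=\|\nabla y^*\|_\infty$, so that $M^2\le2\Lambda$, and let $\mu_0=\min\{|\mu|,X\}$. Pointwise, $\mu_0\le\xi+M\sqrt{2\xi}$. Considering the cases $\mu_0\le\xi$ and $\mu_0>\xi$ separately, we get

$$\mu_0^2\le2(M^2+\mu_0)\xi\le a_0\Theta\xi.$$

We also have $\beta|x-x^*|\le(\alpha+\beta)|d|+\mu_0$, whichever value $\mu_0$ takes. The Cauchy–Schwarz inequality now gives

$$\beta^2|x-x^*|^2\le\Big(\frac{(\alpha+\beta)^2}\alpha+\Theta\Big)(\alpha d^2+a_0\xi).$$

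By (3.6), $(d,\lambda-\lambda^*)\ge\beta(1-q)\|x-x^*\|^2$, where $q=q(\Lambda)$. Therefore

$$\|N_Jx-s^*\|^2=\|x-x^*\|^2-\frac4\beta(d,\lambda-\lambda^*)\le(4q-3)\|s-s^*\|^2.$$

Here $q\ge\frac34$ by (3.5). The claim follows from $\frac12(1+\sqrt{4q-3})\le q$. □

Let $\eta_k$ be the sum of the $L^2$ distances of $z^k$ and $u^{k+1}$ from the exact minimizers in (3.4).

**Theorem 3.4.** *Let Assumption 1 hold, and let $\beta>0$, $\Lambda\ge\Lambda^*$ and $q=q(\Lambda)$. The iterates (3.4) satisfy*

$$\|s^k-s^*\|\le q^k\|s^0-s^*\|+\sum_{j<k}q^{k-1-j}\eta_j. \tag{3.7}$$

*Each of $\|z^k-u^*\|$, $\|u^{k+1}-u^*\|$ and $\beta^{-1}\|\lambda^k-\lambda^*\|$ is at most $\|s^k-s^*\|+2\eta_k$.*

*Proof.* The map

$$z\mapsto s+P_J(2z-s)-z=\tfrac12\big(s+N_J(2z-s)\big)$$

is nonexpansive. Hence $u^{k+1}-\lambda^k/\beta$ lies within $\eta_k$ of $\mathcal Ts^k$. The projection $\Pi_\Lambda$ is nonexpansive, and it fixes $s^*$ by (3.3). Lemma 3.3 thus gives

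$$\|s^{k+1}-s^*\|\le q\|s^k-s^*\|+\eta_k,$$

which proves (3.7). The other bounds follow from the nonexpansiveness of $P_R$, $I-P_R$, $N_R$ and $P_J$. □

**Remark 3.5.** By (3.3), one value of $\Lambda$ works for all $\tau>0$ and $0<\alpha\le1$. The choice $\beta=\sqrt{\alpha(\alpha+8\Lambda/a_0)}$ gives

$$\frac1{1-q}=2+\frac{4a_1}{a_0}+2\sqrt{1+\frac{8\Lambda}{a_0\alpha}}.$$

This proves the iteration count stated in section 1.1, for exact solves. The square-root dependence on $1/\alpha$ is the same as for functionals with a Lipschitz gradient [14].

**Remark 3.6.** The criterion of [13, (3.1)] can be used in (3.4). Suppose that the $z$-steps are exact and that, for all large $k$, some $e_k\in\partial_uL_\beta(u^{k+1},z^k,\lambda^k)$ satisfies

$$\|e_k\|^2\le\varepsilon\bar\sigma^k\sum_{i=1}^k\Big(\beta\|z^{i-1}-z^i\|^2+\frac1\beta\|\lambda^{i-1}-\lambda^i\|^2\Big),\qquad0<\bar\sigma<1.$$

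Clipping bounds every summand, so $\eta_k\le\|e_k\|/(\alpha+\beta)=O(\sqrt{k\bar\sigma^k})$. By (3.7), the convergence is R-linear with any factor in $(\max\{q,\sqrt{\bar\sigma}\},1)$.

**Remark 3.7.** If a run of (1.2) satisfies $\sup_k\|\lambda^k\|_\infty<\infty$, then from $k=1$ on it is a run of (3.4) for all large $\Lambda$. It therefore converges linearly.

## 4 An implementable clipping level and the finite element limit

### 4.1 Adaptive choice of the level

The constant in (3.3) is not explicit, but the algorithm does not need it. Put $D(\Lambda)=|\Omega|^{1/2}(a_1+2\Lambda/\beta)$.

**Algorithm 1** (clipped ADMM with an adaptive level). Choose $\beta>0$, $\Lambda=\Lambda_0>0$ and $s^0$ with values in $I_\Lambda$. Set $n=0$. For $k=0,1,\dots$:

1. Compute $z^k$, $\lambda^k$ and $u^{k+1}$ exactly from (3.4).
2. If $\|u^{k+1}-z^k\|>2q(\Lambda)^{k-n}D(\Lambda)$, double $\Lambda$ and set $n=k+1$.
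3. Set $s^{k+1}=\Pi_\Lambda(u^{k+1}-\lambda^k/\beta)$.

**Theorem 4.1.** *Under Assumption 1, the level is doubled only finitely often and never exceeds $\max\{\Lambda_0,2\Lambda^*\}$. For the final values of $\Lambda$ and $n$,*

$$\|s^k-s^*\|\le\frac{2D(\Lambda)}{1-q(\max\{\Lambda,\Lambda^*\})}\,q(\Lambda)^{k-n},\qquad k\ge n.$$

*Proof.* Note that $u^{k+1}-z^k=\mathcal Ts^k-s^k$. If $\Lambda\ge\Lambda^*$, then $\|s^n-s^*\|\le D(\Lambda)$, and Theorem 3.4 gives

$$\|\mathcal Ts^k-s^k\|\le2\|s^k-s^*\|\le2q(\Lambda)^{k-n}D(\Lambda).$$

So no further doubling occurs. After the last doubling, step 2 guarantees the outer inequality, whether or not $\Lambda\ge\Lambda^*$. Lemma 3.3 at the level $\Lambda'=\max\{\Lambda,\Lambda^*\}$ gives $(1-q(\Lambda'))\|s^k-s^*\|\le\|\mathcal Ts^k-s^k\|$, which completes the proof. □

### 4.2 The finite element limit

Let $V_h$ be the continuous piecewise linear functions on shape-regular triangulations of $\Omega$, and let $\mathcal I_h$ be the nodal interpolant. Define $\mathcal C_h$ by (3.1) with $\phi\in V_h\cap H_0^1(\Omega)$. Let $J_h$ be the corresponding functional on $\{u\in V_h:u\ge0\}$, and let $R_h$ be the restriction of $R$ to $V_h$. Both are $+\infty$ elsewhere.

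The discrete method is (3.4) with exact solves and with $J_h$, $R_h$ and $\mathcal I_h\Pi_\Lambda$ in place of $J$, $R$ and $\Pi_\Lambda$. The next result is a mesh-independence principle in the spirit of [2].

**Theorem 4.2.** *Let Assumption 1 hold and $\Lambda\ge\Lambda^*$. Suppose that $s_h^0\in V_h$ converges in $L^2(\Omega)$ to a function $s^0$ with values in $I_\Lambda$. Then, for every fixed $k$,*

$$\limsup_{h\to0}\|z_h^k-u^*\|\le q(\Lambda)^k\|s^0-s^*\|.$$

*Proof.* We first show that $J_h\to J$ and $R_h\to R$ in the sense of Mosco. This means that the lower-limit inequality holds along weakly convergent sequences and that strongly convergent recovery sequences exist.

For $R_h$, the lower-limit inequality follows from lower semicontinuity. For $J_h$, test $\mathcal C_h$ with $\mathcal I_h\phi$, where $\phi\in C_c^\infty(\Omega)$, and use $\mathcal I_h\phi\to\phi$ in $W^{1,4}$.

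For recovery sequences, extend coefficients evenly and test functions oddly. Let $\rho_\epsilon$ be a radial mollifier supported in $B_\epsilon$. If $z\in K$, then $z*\rho_\epsilon\in K$ and $R(z*\rho_\epsilon)\le R(z)$. If $u\ge0$, Jensen's inequality gives

$$\int_\Omega(u*\rho_\epsilon)|\nabla\phi|^2\ge\int_\Omega u|\nabla(\phi*\rho_\epsilon)|^2.$$

Since $\phi*\rho_\epsilon\in W_0^{1,4}(\Omega)$ and $\|\phi-\phi*\rho_\epsilon\|\le\epsilon\|\nabla\phi\|$, it follows that

$$\mathcal C(u*\rho_\epsilon+\epsilon)\le\mathcal C(u)+\sup_\phi\Big(\epsilon\|f\|\|\nabla\phi\|-\frac\epsilon2\|\nabla\phi\|^2\Big)\le\mathcal C(u)+\frac\epsilon2\|f\|^2.$$

By a diagonal argument, it suffices to treat smooth positive functions. For these, nodal interpolants are recovery sequences, because they converge in $W^{1,\infty}$ and $\mathcal C_h\le\mathcal C$.

Mosco convergence of proper, lower semicontinuous convex functionals on a Hilbert space implies strong pointwise convergence of their proximal maps [5, Chapter 3]. These maps are nonexpansive, so their arguments may also converge strongly.

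Finally, comparison of the consistent and lumped mass matrices shows that $\mathcal I_h\Pi_\Lambda$ is 2-Lipschitz on $V_h$ in the $L^2$ norm. For continuous $s$, the functions $\mathcal I_h\Pi_\Lambda\mathcal I_hs=\mathcal I_h\Pi_\Lambda s$ converge uniformly to $\Pi_\Lambda s$. By density, $s_h\to s$ implies $\mathcal I_h\Pi_\Lambda s_h\to\Pi_\Lambda s$. Induction on $k$ gives $z_h^k\to z^k$, and Theorem 3.4 applies. □

## 5 Conclusions

On a rectangle with bounded data, the optimal state of (1.1) is Lipschitz continuous for every contrast, uniformly in the TV parameter. The original ADMM still has no linear rate over all $L^2$ initial multipliers, but one clipping step restores it.

Three questions remain open here. Our reflection argument does not cover the vertices of a general convex polygon. We have not decided whether the unclipped ADMM always converges linearly from a bounded initial multiplier, such as $\lambda^0=0$. Theorem 4.2 takes $h\to0$ at fixed $k$, so it does not bound the asymptotic factor on a fixed mesh.
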